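# Counting Derivatives Is Asymptotically Sharp for Kolmogorov's Superpositions

Claude

*Autonomous unpublished manuscript*

**We determine asymptotically how many terms Kolmogorov's superpositions need in order to approximate every $C^r$ function on the $n$-dimensional cube arbitrarily well, together with its derivatives up to order $r$. For fixed $n\ge2$ and $r\to\infty$, the least number is $(1+o(1))\,r^{n-1}/n!$. The one-variable functions can be built from any given sigmoidal function of class $C^r$. For fixed $n\ge3$ and a specially constructed smooth sigmoidal function, we deduce that two hidden layers achieve asymptotically the least number of hidden units possible for feedforward networks of any depth with $C^r$ activations.**

Kolmogorov (1957) proved that every continuous function on the cube $I^n$, $I=[0,1]$, equals a superposition

$$\sum_{i=1}^{k}\varphi_i\left[\sum_{p=1}^{n}\psi_{pi}(x_p)\right] \tag{1.1}$$

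with $k=2n+1$ terms, continuous inner functions $\psi_{pi}$, and continuous outer functions $\varphi_i$. By a theorem of Vitushkin (1954), such a representation cannot in general retain the smoothness of the function represented. Girosi and Poggio (1989) took this as a reason to doubt its value for neural networks.

Kůrková (1991, 1992) replied by giving up equality. She showed that expression 1.1 approximates every continuous function uniformly when its one-variable functions are built from an arbitrary sigmoidal function. Maiorov and Pinkus (1999) used Kolmogorov's theorem to obtain networks of fixed size, and Song *et al.* (2025) gave explicit approximate superpositions of $C^2$ functions. These results control only the values of the approximating function. They leave two questions:

1. Can superpositions 1.1 also approximate the derivatives up to order $r$, with $k$ independent of the function and of the accuracy?
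2. If so, how large must $k$ be?

We shall answer the first question affirmatively, and the second up to a factor tending to 1 when $n$ is fixed and $r$ grows.

Following Kůrková, we call $\sigma:\mathbb R\to[0,1]$ *sigmoidal* if it tends to 0 at $-\infty$ and to 1 at $+\infty$. Finite sums $\sum_j c_j\sigma(a_jz+b_j)$ are *staircase-like functions of type* $\sigma$. The norm $\|f\|_r$ of $C^r(I^n)$ is the largest supremum norm of a partial derivative of order at most $r$. Smooth means $C^\infty$. In a *feedforward network*, each hidden unit applies a one-variable activation function to an affine combination of the inputs and of any earlier units. The output is an affine combination of inputs and units.

The number $r^{n-1}/n!$ is suggested by a count. At a point, a function has about $r^n/n!$ partial derivatives of order at most $r$, while each outer function contributes only $r$ adjustable derivatives. The difficulty is to use nearly all of them, and to do so at every point of the cube.

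To see how this can be done, write $y$ for the last variable and $x$ for the others. A Taylor polynomial has the form $\sum_\beta x^\beta g_\beta(y)$ with about $r^{n-1}/(n-1)!$ terms, which is $n$ times too many. The waste arises because $g_\beta$ has degree only $r-|\beta|$. We generate $x^\beta g_\beta(y)$ from an outer function $G$ in such a way that $g_\beta$ is the image of $G$ under a differential operator of order $|\beta|$. A small perturbation of the inner functions then turns the null space of this operator into $n-1$ further families of monomials. Hence only a fraction $1/n$ of the multi-indices $\beta$ is needed.

The Taylor polynomial must also change from one small box to the next. We make the changes one after another, in narrow disjoint slabs. The errors arising in the slabs can be removed by approximations in $n-1$ variables, whose cost is of lower order.

These ideas lead to the following theorems.

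**Theorem 1.** *For every $n\ge2$ there is a constant $C_n$ such that for every $r\ge1$ some natural number*

$$k\le \frac{r^{n-1}}{n!}+C_n\,r^{\,n-4/3}$$

*has the following property. Let $\sigma$ be a sigmoidal function of class $C^r$, let $K\subset C^r(I^n)$ be compact, and let $\epsilon>0$. Then there are staircase-like functions $\psi_{pi}$ of type $\sigma$, at most $C_nr$ of them distinct, such that for every $f\in K$ there are staircase-like functions $\varphi_i$ of type $\sigma$ with*

$$\left\|f-\sum_{i=1}^{k}\varphi_i\left[\sum_{p=1}^{n}\psi_{pi}(x_p)\right]\right\|_r<\epsilon .$$

**Theorem 2.** *Let $n\ge2$, $r\ge1$, and $kr<\binom{n+r}{n}-1$, which holds in particular if $k<r^{n-1}/n!$. Then the superpositions 1.1 with arbitrary inner and outer functions of class $C^r$ are nowhere dense in $C^r(I^n)$. So are the functions computed by feedforward networks with at most $k$ hidden units and arbitrary activations of class $C^r$.*

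**Theorem 3.** *There is a smooth sigmoidal function $\sigma$ with the following property. For all $n\ge3$ and $r\ge1$, the networks with activation $\sigma$, two hidden layers, and at most $r^{n-1}/n!+C_n'r^{n-4/3}$ hidden units in total are dense in $C^r(I^n)$. Here $C_n'$ depends only on $n$.*

Theorem 1 carries Theorem 2 of Kůrková (1991) from values to derivatives. By our Theorem 2, its leading term cannot be improved, even with inner functions depending on $f$.

Approximation of derivatives with a growing number of units goes back to Hornik *et al.* (1990). The closest result for a fixed number of units is due to Li *et al.* (2026). They approximate functions in $W^{r+1,\infty}$ arbitrarily well in $W^{r,\infty}$ by networks whose width and depth, for fixed $n$, are of orders $r^{n+1}$ and $r$. Their activation is elementary, whereas that of Theorem 3 is not. For values alone, with discontinuous activations allowed, Cheng *et al.* (2026) found the least number of hidden units to be $n+1$.

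Theorem 2 is a form of the classical argument by counting derivatives (Ostrowski 1920; for networks see Filom *et al.* 2020). Our contribution is the construction that attains this count. It borrows the device of storing several outer functions on disjoint intervals (cf. Lorentz 1962), and the use of difference quotients in the weights, which is standard in density proofs (see Pinkus 1999). We also need the following case of Theorem 4.1 of Pinkus (1999): *if $\sigma\in C^r(\mathbb R)$ is not a polynomial, then the sums $\sum_jc_j\sigma(a_jz+b_j)$ are dense in $C^r(Y)$ for every compact interval $Y$.*

We begin the proofs with some bookkeeping. Fix $r$. Say that a set $\mathcal F\subset C^r(I^n)$ has *size* $(k,l)$ if the following holds for every finite subset and every $\epsilon>0$. There are smooth inner functions $\psi_{pi}$, $i\le k$, at most $l$ of them distinct, such that each member of the subset is within $\epsilon$ of a superposition 1.1 with these inner functions and smooth outer functions. Two rules are immediate:

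- Sizes add under unions.
- Suppose that every finite subset of $\mathcal F$ lies, for every $\epsilon>0$, within $\epsilon$ of the linear span of some set of size $(k,l)$. Then $\mathcal F$ has size $(k,l)$.

The space $C^r(I)$ has size $(1,1)$. We shall estimate the size of $C^r(I^n)$ by induction on $n$.

Let $Y$ be a compact interval. A set of functions on $I\times Y$ is *$c$-local* if every point of $I$ has a neighborhood $J$ and smooth functions $u_j,\rho_j$ such that each member agrees on $J\times Y$ with a sum

$$\sum_{j=1}^c u_j(z)\,g_j\big(y+\rho_j(z)\big).$$

Only the smooth functions $g_j$ may depend on the member.

**Lemma 1.** *Given a finite $c$-local set, a natural number $N$, and $\epsilon>0$, there are $4c$ smooth functions $\zeta_i$ such that every member is within $\epsilon$, in $C^N(I\times Y)$, of a sum $\sum_i\varphi_i(y+\zeta_i(z))$ with smooth $\varphi_i$.*

*Proof.* Take a finite smooth partition of unity $\chi_\nu$ on $I$, supported in closed intervals $J_\nu$. Choose these so that each lies in one of the given neighborhoods, and so that intervals with indices of the same parity are disjoint. Each member is then a sum of $2c$ expressions

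$$\sum_\nu\chi_\nu(z)u_\nu(z)\,g_\nu\big(y+\rho_\nu(z)\big),$$

where $\nu$ runs over one parity.

For each expression put $b=\sum_\nu\chi_\nu u_\nu$, and choose a smooth $S$ equal to $\rho_\nu+C_\nu$ on $J_\nu$. Take the constants $C_\nu$ so that the intervals $Y+S(J_\nu)$ are disjoint. Neither $b$ nor $S$ depends on the member. Choose a smooth $G$ with $G'(w)=g_\nu(w-C_\nu)$ on $Y+S(J_\nu)$. The expression equals

$$b(z)\,G'\big(y+S(z)\big)=\lim_{\tau\to0}\frac{G\big(y+S(z)+\tau b(z)\big)-G\big(y+S(z)\big)}{\tau},$$

and the limit holds in $C^N$. ∎

A set $U\subset C^\infty(I)$ has *local dimension* at most $c$ if every point has a neighborhood on which $U$ spans a space of dimension at most $c$. The products $u(z)g(y)$ with $u\in U$ and $g$ smooth then form a $c$-local set.

**Lemma 2.** *Suppose that $C^r(I^{n-1})$ has size $(k',l')$ and that $U$ has local dimension at most $c$. Fix $p$. Then the products $u(x_p)W$, where $u\in U$ and $W$ is a smooth function of the other variables, form a set of size $(4ck',\,4c+l')$.*

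*Proof.* Approximate the finitely many functions $W$ in question by sums $\sum_{i\le k'}\varphi_i(\Psi_i)$ with common inner sums $\Psi_i$. Apply Lemma 1 to all the products $u(z)\varphi_i(y)$, with $Y$ containing the ranges of the $\Psi_i$. Then substitute $z=x_p$ and $y=\Psi_i$, which is a continuous operation in $C^r$. ∎

A *step* is a smooth function on $\mathbb R$ that equals 0 to the left and 1 to the right of a specified compact interval, its *ramp*. A *system* is a finite family of steps $\Theta$ with pairwise disjoint ramps, each assigned a degree $d(\Theta)\in\{0,\dots,r\}$. Its *truncated monomials* are the functions

$$\prod_{p=1}^n\Theta_p(x_p)\,x_p^{d(\Theta_p)},\qquad \sum_{p=1}^n d(\Theta_p)\le r,$$

where the $\Theta_p$ belong to the system.

**Lemma 3.** *For any finite subset of $C^r(I^n)$ and any $\epsilon>0$, there are a system and a set $U$ of local dimension at most 1 with the following property. Each given function is within $\epsilon$ of the span of the truncated monomials and of the products $u(x_p)W$, $1\le p\le n$, described in Lemma 2.*

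*Proof.* Since polynomials are dense, we may assume that each given function $f$ is a polynomial. Fix steps $\theta_0,\dots,\theta_r$ with disjoint ramps in $(0,1)$. For an integer $\nu$, define a linear map on one-variable polynomials of degree at most $r$ by

$$M_\nu:\ (z-\nu)^j\longmapsto\theta_j(z-\nu)\,(z-\nu)^j .$$

Then $M_\nu P=0$ for $z\le\nu$, and $M_\nu P=P$ for $z\ge\nu+1$. Put $L_\nu=M_{\nu-1}-M_\nu$. The function $L_\nu P$ vanishes outside $(\nu-1,\nu+1)$, and $\sum_{\nu=0}^mL_\nu P=P$ on $[0,m]$.

For $\nu\in\{0,\dots,m\}^n$, write $L_\nu=L_{\nu_1}\otimes\dots\otimes L_{\nu_n}$, and let $P_\nu$ be the Taylor polynomial of total degree $r$ of $f(\cdot/m)$ at $\nu$. Put $F=\sum_\nu L_\nu P_\nu$. On a unit lattice cube with a vertex $\nu^0$ we have

$$F-P_{\nu^0}=\sum_\nu L_\nu(P_\nu-P_{\nu^0}),$$

and only the vertices of that cube contribute. For those vertices, the coefficients of $P_\nu-P_{\nu^0}$, expanded about $\nu^0$, are $O(m^{-r-1})$. The maps $L_\nu$ are translates of one another. Hence $F-f(\cdot/m)$ is $O(m^{-r-1})$ in $C^r$, uniformly over the cubes, and

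$$\|F(m\,\cdot)-f\|_r=O(1/m).$$

Fix $m$ sufficiently large. The function $F(m\,\cdot)$ is a linear combination of products $\prod_pb_{\nu_pj_p}(x_p)$ with $\sum_pj_p\le r$, where

$$b_{\nu j}(z)=\theta_j(mz-\nu)(mz-\nu)^j,\qquad -1\le\nu\le m .$$

The steps $\theta_j(mz-\nu)$ have disjoint ramps. Inside each of these ramps choose disjoint ramps for new steps $\Theta_{\nu jd}$, $0\le d\le j$, and give $\Theta_{\nu jd}$ the degree $d$. These steps form our system.

If $(mz-\nu)^j=\sum_dc_dz^d$, then

$$b_{\nu j}=\sum_{d\le j}c_d\,\Theta_{\nu jd}\,z^d+u_{\nu j},$$

where $u_{\nu j}$ is supported in the ramp of $\theta_j(mz-\nu)$. So $U=\{u_{\nu j}\}$ has local dimension at most 1. Expanding the products proves the lemma. ∎

Now fix a system. From here through Lemma 6, write $x=(x_1,\dots,x_{n-1})$ and $y=x_n$. Multi-indices have $n-1$ nonnegative entries, and $p,q<n$. Put

$$s=\lceil r^{2/3}\rceil,\qquad T=r+2s,\qquad B=\{\beta:\ |\beta|+\max_q\beta_q\le T\}.$$

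Note that $T\le3r$ and that $B$ is closed under decreasing entries. All congruences below are modulo $s$.

The map $\beta\mapsto(\beta,T-|\beta|)$ identifies $B$ with the $n$-tuples of nonnegative integers of sum $T$ whose last entry is maximal. Only $O_n(T^{n-2})$ tuples of sum $T$ have two equal entries. By symmetry,

$$|B|=\frac1n\binom{T+n-1}{n-1}+O_n(T^{n-2})=\frac{r^{n-1}}{n!}+O_n(s\,r^{n-2}). \tag{1.2}$$

For a parameter $0<\omega<1$ put $\omega_t=\omega^{(r+1)^t}$. Define $h_t=0$ for $0\le t\le s$, and

$$h_t(z)=\sum_{0\le d\le r,\ d\equiv t}\omega_t^{\,d}z^d\qquad(s<t\le T).$$

Let $\Theta_1,\dots,\Theta_{n-1},\Theta$ belong to the system, let $j=d(\Theta)$, and let $\beta\in B$ satisfy $\beta_q\equiv d(\Theta_q)$ for all $q$. We call the following functions *blocks* of the first and second kind, respectively:

$$\Theta(y)\,y^j\;x^\beta\prod_q\Theta_q(x_q), \tag{1.3}$$

$$\Theta(y)\,y^j\;h_{\beta_p}(x_p)\prod_{q\ne p}x_q^{\beta_q}\prod_q\Theta_q(x_q),\qquad\text{where }\beta_p\ge j+2. \tag{1.4}$$

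There are finitely many blocks.

**Lemma 4.** *As $\omega\to0$, the distance of every truncated monomial from the span of the blocks tends to zero.*

*Proof.* For $|\alpha|\le r$ we define polynomials $X_\alpha(x)$ by induction on $|\alpha|$. If $\alpha\in B$, put $X_\alpha=x^\alpha$.

If $\alpha\notin B$, choose $p$ with $\alpha_p$ maximal, and write $\alpha[d]$ for $\alpha$ with $\alpha_p$ replaced by $d$. Let $t=t(\alpha)$ be the integer determined by

$$t\equiv\alpha_p,\qquad T-s<|\alpha|+t\le T .$$

Then $t\ge r-|\alpha|+s+1$. Since $\alpha\notin B$, we also have $t\le T-|\alpha|<\alpha_p$. So all entries of $\alpha[t]$ are at most $\alpha_p$, while $|\alpha[t]|\le T-\alpha_p$. Hence $\alpha[t]\in B$. Put

$$X_\alpha=\omega_t^{-\alpha_p}h_t(x_p)\prod_{q\ne p}x_q^{\alpha_q}-\sum_{d<\alpha_p}\omega_t^{\,d-\alpha_p}X_{\alpha[d]} .$$

Here and in the next formula, $0\le d\le r$ and $d\equiv t$. We obtain

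$$X_\alpha-x^\alpha=\sum_{d>\alpha_p}\omega_t^{\,d-\alpha_p}x^{\alpha[d]}-\sum_{d<\alpha_p}\omega_t^{\,d-\alpha_p}\big(X_{\alpha[d]}-x^{\alpha[d]}\big).$$

We claim that the coefficients of this polynomial are $O(\omega_t)$. This is clear for the first sum. In the second, the terms with $\alpha[d]\in B$ vanish. For the others, $|\alpha[d]|\le|\alpha|-s$ gives $t(\alpha[d])>t$. By induction they are $O(\omega_t^{-r}\omega_{t+1})=O(\omega_t)$. This proves the claim, so $X_\alpha\to x^\alpha$.

Consider a truncated monomial $\Theta(y)y^jx^\alpha\prod_q\Theta_q(x_q)$, and replace $x^\alpha$ by $X_\alpha$. All multi-indices in the recursion are congruent to $\alpha$ entry by entry. Every $h_t$ that occurs has $t\ge r-|\alpha|+s+1\ge j+2$. The result is therefore a linear combination of blocks. ∎

Fix $\omega$. For positive parameters $\lambda,\delta,\eta$ put $\lambda_q=\lambda\pi^q$ and

$$\Gamma_q(a,z)=\frac{1}{\lambda_q}\log(1+\delta az)+\eta\sum_{t\le T}a^th_t(z).$$

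Define $R_{qt}$ by the Taylor expansion

$$e^{\xi\Gamma_q(a,z)}=\sum_{t\ge0}R_{qt}(\xi,z)\,a^t .$$

For $t\le T$, the coefficient $R_{qt}$ is a polynomial in $\xi,z,\eta$, of degree at most $t$ in $\xi$, and

$$R_{qt}(\xi,z)=\binom{\xi/\lambda_q}{t}(\delta z)^t+\eta\,\xi\sum_{u=0}^t\binom{\xi/\lambda_q}{u}(\delta z)^uh_{t-u}(z)+O(\eta^2). \tag{1.5}$$

Every monomial $a^uz^d$ of $\Gamma_q$ has $d\equiv u$. Hence every power $z^d$ in $R_{qt}$ has $d\equiv t$. Since $h_u=0$ for $u\le s$, a term of $R_{qt}$ contains at most $T/s$ factors $h_u$. Consequently

$$R_{qt}(\xi,\cdot)\in V_t:=\operatorname{span}\{z^d:\ d\equiv t,\ 0\le d\le T+rT/s\},\qquad\dim V_t\le7s. \tag{1.6}$$

The space $V_t$ depends only on the residue of $t$.

With $\partial=d/dy$, we call *rows* the functions

$$\Big[\prod_q\Theta_q(x_q)\,R_{q\beta_q}(\partial,x_q)\Big]G(y), \tag{1.7}$$

where $G$ is smooth on $\mathbb R$, the $\Theta_q$ belong to the system, $\beta\in B$, and $\beta_q\equiv d(\Theta_q)$ for all $q$.

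**Lemma 5.** *For every $\epsilon>0$ there are $\lambda,\delta,\eta$ and a set $U$ of local dimension at most $7ns$ with the following property. Every block is within $\epsilon$ of the span of the rows and of the products $u(y)W(x)$ with $u\in U$ and $W$ smooth.*

*Proof.* To each block 1.4 assign a step $\tilde\Theta$ whose ramp lies inside that of $\Theta$. Use disjoint ramps for different blocks. The functions $(\Theta-\tilde\Theta)y^{d(\Theta)}$ have local dimension at most 3. Indeed, near any point only one $\Theta$ gives nonzero differences, and at most one $\tilde\Theta$ is nonconstant. We put these functions into $U$. We may then replace $\Theta$ by $\tilde\Theta$ in expression 1.4.

We now choose $\lambda$, then $\delta$, then $\eta$, each small enough for all the blocks. For a given $\beta$, write

$$\prod_qR_{q\beta_q}(\xi,x_q)=A_0(\xi,x)+\eta A_1(\xi,x)+O(\eta^2).$$

For a block 1.3, take a smooth solution $G$ of the differential equation with constant coefficients

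$$\delta^{|\beta|}\prod_q\binom{\partial/\lambda_q}{\beta_q}G=\Theta(y)y^j .$$

By equation 1.5, the corresponding row tends to the block as $\eta\to0$.

Consider a block 1.4. As $\lambda\to0$, the function

$$e^{\lambda_py}\left(\frac{e^{\lambda_py}-1}{\lambda_p}\right)^j=\sum_{\mu=1}^{j+1}c_\mu e^{\mu\lambda_py}$$

tends to $y^j$ in $C^r(I)$. Fix $\lambda$ so small that this replacement changes the block by less than $\epsilon/3$.

Let $\xi=\mu\lambda_p$ with $1\le\mu\le j+1$. Since $\mu<\beta_p$, we have $\binom{\mu}{\beta_p}=0$. So equation 1.5 gives $A_0(\xi,x)=0$ and

$$A_1(\xi,x)=Q_\mu\prod_{q\ne p}x_q^{\beta_q}\;\sum_{u=0}^{\mu}\binom\mu u(\delta x_p)^uh_{\beta_p-u}(x_p),$$

where

$$Q_\mu=\mu\lambda_p\prod_{q\ne p}\delta^{\beta_q}\binom{\mu\pi^{p-q}}{\beta_q}.$$

We have $Q_\mu\neq0$, because $\mu\pi^{p-q}$ is not an integer for $q\ne p$. Put

$$E(y)=\sum_\mu c_\mu Q_\mu^{-1}e^{\mu\lambda_py},\qquad A=\eta^{-1}A_0+A_1 .$$

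Then $A(\partial,x)E$ does not depend on $\eta$, and

$$A(\partial,x)E=h_{\beta_p}(x_p)\prod_{q\ne p}x_q^{\beta_q}\sum_\mu c_\mu e^{\mu\lambda_py}+O(\delta).$$

Fix $\delta$ so small that $\prod_q\Theta_q(x_q)\cdot\tilde\Theta\,A(\partial,x)E$ is within $2\epsilon/3$ of the block.

The row with $G=\eta^{-1}\tilde\Theta E$ equals

$$\prod_q\Theta_q(x_q)\cdot A(\partial,x)(\tilde\Theta E)+O(\eta).$$

Fix $\eta$ so small that this error, and the errors for blocks of the first kind, are below $\epsilon/3$.

By equations 1.5 and 1.6, $A$ involves at most $7(n-1)s+1$ monomials $x^\gamma$. Therefore

$$A(\partial,x)(\tilde\Theta E)-\tilde\Theta\,A(\partial,x)E=\sum_\gamma x^\gamma u_\gamma(y)$$

with at most that many functions $u_\gamma$, all supported in the ramp of $\tilde\Theta$. Add them to $U$. These ramps are disjoint, so the local dimension of $U$ is at most $7(n-1)s+4\le7ns$. ∎

**Lemma 6.** *For every system and all values of the parameters, the set of rows has size*

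$$\Big(|B|+100s(n-1)(T+100s+1)^{n-2},\ \ (n-1)(T+100s+1)+1\Big).$$

*Proof.* We first prove a claim about a single coordinate $q$, whose index we omit.

*Given finitely many smooth $G$, a compact interval $Y$, a natural number $N$, and $\epsilon>0$, there are smooth functions $\zeta_i$, $-100s\le i\le T$, with the following property. Each function $\Theta(z)R_t(\partial,z)G(y)$, with $\Theta$ in the system, $0\le t\le T$, and $t\equiv d(\Theta)$, is within $\epsilon$ in $C^N(I\times Y)$ of a sum*

$$\sum_{i=-100s}^{t}\varphi_i\big(y+\zeta_i(z)\big)$$

*with smooth $\varphi_i$.*

Polynomials in $e^y$ are dense in $C^{N+T}(Y)$. So it suffices to treat finitely many exponentials $G=e^{\xi y}$. For each of the finitely many triples $\gamma=(\Theta,t,\xi)$, choose a closed interval $J_\gamma$ inside the ramp of $\Theta$, these intervals being disjoint. Choose steps $\Theta_{\gamma0},\dots,\Theta_{\gamma t}$ with disjoint ramps inside $J_\gamma$.

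For $\tau>0$ put $\rho_i=\Gamma(i\tau,\cdot)$, $0\le i\le T$. For a given triple put

$$w=R_t(\xi,\cdot),\qquad v_i=\frac{(-1)^{t-i}}{t!\,\tau^t}\binom ti e^{\xi\rho_i}\quad(0\le i\le t).$$

The function to be approximated is $\Theta w\,e^{\xi y}$, and

$$\Theta w=\Theta_{\gamma0}\Big(w-\sum_iv_i\Big)+(\Theta-\Theta_{\gamma0})w+\sum_i(\Theta_{\gamma0}-\Theta_{\gamma i})v_i+\sum_i\Theta_{\gamma i}v_i. \tag{1.8}$$

We consider the four terms as $\gamma$ varies.

The sum $\sum_iv_i$ is a divided difference in $a$ of $e^{\xi\Gamma}$. So the first term tends to zero in $C^N(I)$ as $\tau\to0$. Fix $\tau$ sufficiently small.

The second terms have local dimension at most $21s$. Indeed, near any point only one $\Theta$ contributes, the factors $\Theta-\Theta_{\gamma0}$ span at most three dimensions, and $w\in V_{d(\Theta)}$ by equation 1.6.

The third term is a single function supported in $J_\gamma$. These terms have local dimension at most 1.

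The fourth term, multiplied by $e^{\xi y}$, is a sum over $i\le t$ of functions $\Theta_{\gamma i}(z)\,g(y+\rho_i(z))$, where each $g$ is a multiple of an exponential. Take $C$ larger than the lengths of all the intervals $Y+\rho_i(I)$, and define

$$\zeta_i=\rho_i+C\sum_\gamma\Theta_{\gamma i}\qquad(0\le i\le T),$$

the sum being over the triples with $t\ge i$. Suppose that the ramp of $\Theta_{\gamma i}$ is the $\nu_0$th from the left among the ramps in this sum. Choose a smooth $\varphi$ such that, on $Y+\rho_i(I)$, the translate $\varphi(\cdot+C\nu)$ equals 0 for integers $\nu<\nu_0$ and equals $g$ for $\nu\ge\nu_0$. Then the difference

$$\Theta_{\gamma i}(z)\,g\big(y+\rho_i(z)\big)-\varphi\big(y+\zeta_i(z)\big)$$

vanishes unless $z$ lies in the ramp of some $\Theta_{\gamma'i}$ with the same $i$. Near such a ramp, the differences with other indices $i$ vanish, and those with this index have the form

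$$\Theta_{\gamma'i}\,g_1(y+\rho_i)+g_2(y+\rho_i)+g_3(y+\zeta_i).$$

Thus all these differences form a 3-local set.

Up to the small first term, we have expressed $\Theta w\,e^{\xi y}$ as a sum $\sum_{i=0}^t\varphi_i(y+\zeta_i)$ plus a remainder. The remainders form a $(21s+4)$-local set. Since $4(21s+4)\le100s$, Lemma 1 supplies the functions $\zeta_i$ with negative indices. This proves the claim.

We apply the claim to the coordinates in turn. Consider finitely many rows, and retain in expression 1.7 only the factors with indices $p<q$. Suppose that, for every $N$ and $Y$, these functions can be approximated arbitrarily well in $C^N(I^{q-1}\times Y)$ by sums

$$\sum_i\varphi_i(y+\Psi_i),\qquad\Psi_i=\sum_{p<q}\zeta_{p,i_p}(x_p),\qquad-100s\le i_p\le\beta_p,$$

with the $\zeta_{p,i_p}$ common to all the rows. For $q=1$ this is trivial.

Use this with $N+T$ in place of $N$, and apply $\Theta_q(x_q)R_{q\beta_q}(\partial,x_q)$. This operator is bounded from $C^{N+T}$ to $C^N$ and commutes with the substitutions $y\mapsto y+\Psi_i$. Now apply the claim to the finitely many $\varphi_i$, on an interval containing all values of $y+\Psi_i$. This gives the same assertion for $q+1$.

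At the end, the inner sums are $y+\sum_q\zeta_{q,i_q}(x_q)$, where $i\le\beta$ entry by entry for some $\beta\in B$. Either $i\in B$, or $i$ has a negative entry. There are at most $100s(n-1)(T+100s+1)^{n-2}$ indices of the latter kind. The inner functions are the $\zeta_{q,i_q}$ and the identity. ∎

*Proof of Theorem 1.* By induction, $C^r(I^{n-1})$ has a size $(k',l')$ with $k'=O_n(r^{n-2})$ and $l'=O_n(r)$. For $n=2$ this holds with $(1,1)$.

By Lemmas 5, 6, and 2, the blocks have size

$$\big(|B|+O_n(s\,r^{n-2}),\ O_n(r)\big),$$

uniformly in the system and in $\omega$. By Lemma 4, the truncated monomials of any system have the same size. By Lemma 3 and $n$ further applications of Lemma 2, passing to all of $C^r(I^n)$ adds at most $(4nk',\,n(4+l'))$. Equation 1.2 now shows that $C^r(I^n)$ has a size $(k,l)$ with

$$k\le\frac{r^{n-1}}{n!}+O_n(r^{n-4/3}),\qquad l=O_n(r).$$

This completes the induction.

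Given $K$ and $\epsilon$, take a finite $\epsilon/3$-net of $K$. Approximate its members within $\epsilon/3$ by smooth superpositions with $k$ terms and common inner functions, at most $l$ of them distinct. A sigmoidal function is not a polynomial, so the density theorem quoted above applies.

First replace each distinct inner function by a staircase-like function sufficiently close to it in $C^r(I)$. Then replace the outer functions by staircase-like functions sufficiently close to them in $C^r$ on the ranges of the new inner sums. By the chain rule, the total change can be kept below $\epsilon/3$. ∎

*Proof of Theorem 2.* Put $D=\binom{n+r}{n}-1$. Note that $D\ge r^n/n!$. Take a product grid of $L^n$ points in $I^n$. Let $Jf\in\mathbb R^{DL^n}$ list the partial derivatives of $f$ of orders $1,\dots,r$ at these points. The linear map $J$ is continuous and onto, hence open.

For a superposition $F$ of the form 1.1, the chain rule expresses the entries of $JF$ as fixed polynomials in two groups of numbers. The first consists of the $knrL$ derivatives of orders $1,\dots,r$ of the inner functions at the grid coordinates. The second consists of the $krL^n$ derivatives of these orders of the outer functions at the corresponding inner sums.

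Since $kr<D$ and $n\ge2$, we have $knrL+krL^n<DL^n$ for large $L$. The $DL^n$ polynomials are then algebraically dependent. So some nonzero polynomial $Q$ satisfies $Q(JF)=0$ for all such $F$. The set $\{f:Q(Jf)=0\}$ is closed, and it has empty interior because $J$ is open.

For networks, allow all feedforward connections among $k$ units. By induction over the units, the entries of $JF$ are fixed polynomials in the weights and in $krL^n$ derivatives of the activations. The number of weights does not depend on $L$, so the same argument applies. ∎

*Proof of Theorem 3.* Following an idea of Maiorov and Pinkus (1999), we place a dense family of functions along the graph of $\sigma$. Enumerate the polynomials with rational coefficients as $P_1,P_2,\dots$, and choose $b_j>0$ with $b_j|P_j|\le2^{-j}$ on $[-2,2]$. Let $\theta$ be a nondecreasing step with ramp $[0,1]$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-1,1]$, and supported in $(-2,2)$. Then

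$$\sigma(z)=\theta(z)-\sum_{j\ge1}\chi(z-4j)\big(2^{-j}-b_jP_j(z-4j)\big)$$

is smooth and sigmoidal, and $\sigma(z+4j)=1-2^{-j}+b_jP_j(z)$ on $[-1,1]$. So the functions $c\,\sigma(az+b)+c'$ are dense in $C^r$ on every compact interval.

Use these functions in the last paragraph of the proof of Theorem 1. The first hidden layer needs one unit for each pair of an input and a distinct inner function, that is, $O_n(r)$ units. Its additive constants are absorbed by the biases of the second layer. The second layer needs $k$ units, and one more with constant output if no output bias is allowed. Since $r\le r^{n-4/3}$ for $n\ge3$, the total is as stated. ∎

Kůrková (1991) ended by asking how far a second hidden layer can reduce the number of units. For approximation of derivatives by networks of fixed size, with a free choice of smooth activation, there is now an asymptotic answer. With one hidden layer no fixed number of units suffices, even for values (see Cheng *et al.* 2026). With two, $(1+o(1))\,r^{n-1}/n!$ units suffice for fixed $n\ge3$, and further layers cannot lower even the leading constant.

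Our estimates concern fixed $n$, and we have not tried to control the growth of $C_n$. Nor have we estimated the weights or, for a prescribed $\sigma$ in Theorem 1, the number of sigmoids inside the staircase-like functions. It also remains to find the true second-order term in the least number of terms, which Theorems 1 and 2 place between the orders $r^{n-2}$ and $r^{n-4/3}$.
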